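# Two-Sided Accelerated Mini-Batch Dual Coordinate Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated mini-batch dual coordinate ascent method (ASDCA) of Shalev-Shwartz and Zhang samples the losses, but differentiates the conjugate of the entire regularizer at every iteration. We ask how often each function must be consulted when the regularizer also has many pieces. The answer can be read off the matrix that couples the two sides. For each constant-factor reduction of the duality gap, our method calls a loss $O(1+\text{its row norm})$ times and a piece of the regularizer $O(1+\text{its column norm})$ times, in $O(1+\text{the operator norm})$ parallel rounds. The method uses only gradients, and the bounds hold in arbitrary norms. For every scalar coupling matrix we construct one instance on which every zero-respecting method needs all of these row, column and operator norm terms. Sampling single matrix entries also improves a running-time bound for numerically sparse linear prediction.

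## 1 Introduction

Let $\phi_1,\dots,\phi_n$ be smooth convex losses, let $g_1,\dots,g_p$ be strongly convex regularizers, and let $A=(A_{ij})$ be a block matrix of linear maps. This paper is about minimizing

$$
P(x)=\sum_{i=1}^n\phi_i\big((Ax)_i\big)+\sum_{j=1}^p g_j(x_j),\qquad (Ax)_i=\sum_j A_{ij}x_j, \tag{1}
$$

and maximizing its dual,

$$
D(\alpha)=-\sum_{i=1}^n\phi_i^*(-\alpha_i)-\sum_{j=1}^p g_j^*\big((A^\top\alpha)_j\big). \tag{2}
$$

Here a star denotes the convex conjugate. The matrix is known. The functions are accessed by *calls*, each of which returns one gradient $\nabla\phi_i$ or $\nabla g_j^*$ at one point. A *round* is a set of calls made in parallel.

For instance, $i$ may index examples and $j$ blocks of features. If instead every $A_{ij}$ is the identity, then after rescaling we obtain

$$
\min_x\ \frac1n\sum_{i=1}^n\phi_i(x)+g(x),\qquad\text{where}\quad g^*=\frac1p\sum_{j=1}^p\psi_j . \tag{3}
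$$

This describes $p$ suppliers whose total output is evaluated by $n$ losses. It also covers regularization by the entropic transport cost to a sample of $p$ points, where each $\psi_j$ is a log-sum-exp function (Cuturi and Peyré, 2016). Whenever we discuss (3), each $\phi_i$ is $(1/\gamma)$-smooth, each $\psi_j$ is $(1/\lambda)$-smooth in the dual norm, and $\kappa=1/(\lambda\gamma)\ge1$.

Shalev-Shwartz and Zhang (2013) introduced ASDCA for $p=1$ and analyzed it for the squared Euclidean regularizer. With mini-batches of size $m$, their iteration bound is of order $n/m+\sqrt{n\kappa/m}+\kappa/m$, times a logarithm. The two main updates of ASDCA are

$$
\alpha_i\leftarrow(1-\theta)\alpha_i-\theta\nabla\phi_i(u),\qquad x\leftarrow(1-\theta)x+\theta\nabla g^*(\bar\alpha).
$$

Both are running averages of gradients of smooth convex functions, yet only the first is sampled. Can both be sampled without losing acceleration? If so, how often does each function have to be called?

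Later methods reduced the number of loss gradients to the optimal order $n+\sqrt{n\kappa}$ (Zhang and Xiao, 2017; Allen-Zhu, 2017; Lan and Zhou, 2018). They still process the entire regularizer at every iteration, which in (3) takes all $p$ pieces. Applying them to the dual moves this cost to the losses.

We show that there is no trade-off between the two sides. All functions can simultaneously be called as rarely as accelerated gradient descent (AGD) would call each of them if it were the only unknown function.

To describe the method, we put the two sides in a single list:

$$
h_i=\phi_i,\qquad h_{n+j}=g_j^*,\qquad H(z)=\sum_{k=1}^{n+p}h_k(z_k),\qquad v=(-\alpha,x),\qquad Jv=(Ax,A^\top\alpha).
$$

The map $J$ is skew, meaning that $\langle v,Jv\rangle=0$ for all $v$. Write $Jv=\sum_kJ_kv_k$, and let $\rho_k$ be the norm of $J_k$, as defined in Section 2.

> **Procedure Two-Sided ASDCA**
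>
> **Parameters:** $\theta>0$, and for each $k$: $\ r_k=1+6\rho_k$, $\ q_k=\theta r_k$, $\ \tau_k=q_k/4$.
>
> **Initialize:** $v=(-\alpha^{(0)},x^{(0)})$, $\ z=a=Jv$, $\ s_k=\nabla h_k(a_k)$ for all $k$.
>
> **Notation:** $S(w,I)=\sum_kJ_k\Big(s_k+\frac{1[k\in I]}{q_k}\big(\nabla h_k(w_k)-s_k\big)\Big)$.
>
> **Iterate:**
>
> 1. Draw independent mini-batches $I$ and $I'$. Each contains each $k$ independently with probability $q_k$.
> 2. Set $c_k=(1-\theta-\tau_k)z_k+\tau_ka_k$ for all $k$.
> 3. Set $u=c+\theta S(z,I)$, and then $z^+=c+\theta S(u,I')$.
> 4. For $k\in I'$, set $v_k\leftarrow(1-1/r_k)v_k+(1/r_k)\nabla h_k(u_k)$.
> 5. For $k\in I$, set $a_k\leftarrow z_k$ and $s_k\leftarrow\nabla h_k(z_k)$. Then set $z\leftarrow z^+$.

Step 4 is the pair of ASDCA updates, with both sides sampled and a separate step size for each function. The other steps choose the points at which gradients are taken.

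Section 2 states the convergence theorem and the lower bound. Section 3 discusses implementation and extends the method to sampling single entries of $A$. Section 4 contains the proofs, and Section 5 relates the method to earlier work.

## 2 Main Results

All spaces are finite dimensional, and each block has its own arbitrary norm. We assume that $\phi_i$ is convex and $(1/\gamma_i)$-smooth. We assume that $g_j$ is closed, proper and $\lambda_j$-strongly convex, so $g_j^*$ is $(1/\lambda_j)$-smooth in the dual norm. Define the pair of dual norms

$$
|z|^2=\sum_i\frac{\|z_i\|^2}{\gamma_i}+\sum_j\frac{\|z_{n+j}\|_*^2}{\lambda_j},\qquad
|v|_*^2=\sum_i\gamma_i\|\alpha_i\|_*^2+\sum_j\lambda_j\|x_j\|^2 .
$$

We use the same symbols for their restrictions to one block. In the norm $|\cdot|$, the function $H$ and every $h_k$ are $1$-smooth. Let

$$
\sigma=\max_{|v|_*=1}|Jv|,\qquad \rho_k=\max_{|v_k|_*=1}|J_kv_k|\le\sigma .
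$$

We call the coupling *scalar* if all blocks are Euclidean copies of $\mathbb R^d$ and each $A_{ij}$ is multiplication by a real number. In that case put $\bar A_{ij}=A_{ij}/\sqrt{\gamma_i\lambda_j}$. Then $\rho_i$ is the Euclidean norm of row $i$ of $\bar A$, $\rho_{n+j}$ is that of column $j$, and $\sigma$ is the spectral norm.

**Theorem 1.** *Suppose that $\Delta_0=P(x^{(0)})-D(\alpha^{(0)})$ is finite and that $0<\theta\le1/(4+6\sigma)$. After $t$ iterations of Two-Sided ASDCA,*

$$
\mathbb E\big[P(x^{(t)})-D(\alpha^{(t)})\big]\le2(1+\sigma^2)\,(1-\theta/2)^t\,\Delta_0 . \tag{4}
$$

*For $0<\epsilon\le\Delta_0/2$, put $\Lambda=\log\big(2(1+\sigma^2)\Delta_0/\epsilon\big)$. The expected gap is at most $\epsilon$ after $\lceil2\Lambda/\theta\rceil$ iterations. By then, for every $k$, the expected number of calls to $h_k$ is at most*

$$
1+5(1+6\rho_k)\Lambda .
$$

*With $\theta=1/(4+6\sigma)$, the number of rounds is $O((1+\sigma)\Lambda)$.*

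The bound on the number of calls does not depend on $\theta$. Increasing $\theta$ enlarges the mini-batches and gives a linear speed-up, until the number of rounds reaches that of AGD.

For problem (3) we have $\gamma_i=n\gamma$ and $\lambda_j=p\lambda$. In any norm this gives $\rho_i=\sqrt{\kappa/n}$, $\rho_{n+j}=\sqrt{\kappa/p}$ and $\sigma=\sqrt\kappa$. Table 1 compares the resulting bounds with earlier ones. It favors the earlier methods by charging a proximal step only as much as one full gradient.

| Algorithm | Calls to the $\phi_i$ | Calls to the $\psi_j$ | Rounds |
|---|---|---|---|
| AGD | $n\sqrt\kappa$ | $p\sqrt\kappa$ | $\sqrt\kappa$ |
| Lan and Zhou (2018) | $n+\sqrt{n\kappa}$ | $p(n+\sqrt{n\kappa})$ | $n+\sqrt{n\kappa}$ |
| Mini-batch Katyusha (Allen-Zhu, 2017) | $n+\sqrt{n\kappa}$ | $p\sqrt\kappa$ | $\sqrt\kappa$ |
| The same, applied to the dual | $n\sqrt\kappa$ | $p+\sqrt{p\kappa}$ | $\sqrt\kappa$ |
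| **Two-Sided ASDCA** | $n+\sqrt{n\kappa}$ | $p+\sqrt{p\kappa}$ | $\sqrt\kappa$ |

*Table 1: Bounds for problem (3), without constants and logarithmic factors.*

When $n=p=\kappa$, the total number of calls falls from $n^{3/2}$ to $n$, with no increase in rounds.

When $p=1$, we can choose $\theta$ so that a mini-batch contains at most $m$ losses in expectation. The number of iterations is then

$$
O\Big(\Big(\frac{n+\sqrt{n\kappa}}m+\sqrt\kappa\Big)\Lambda\Big).
$$

This is the Euclidean rate of mini-batch Katyusha. Here it holds in every norm and for every strongly convex $g$, using only the oracles of ASDCA. In particular, it covers the general regularizers that Shalev-Shwartz and Zhang (2013) left for future work, although with a different algorithm.

We next show that the row, column and operator norms are the right quantities for every scalar coupling. A method is *zero-respecting* if its query points and its output vanish on each coordinate of $\mathbb R^d$ on which all answers from earlier rounds vanish. It may be randomized and adaptive. When started at the origin, AGD, ASDCA and our method have this property.

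**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix any real $n\times p$ matrix $A$, any positive $\gamma_i,\lambda_j$, and any $\ell\ge C\log((n+p)(1+\sigma))$. There are a dimension $d$ and an instance of (1) with this scalar coupling whose gap $\Delta_0$ at the origin is positive and finite, and on which the following holds. Every run of a zero-respecting method that outputs a pair with gap at most $e^{-\ell}\Delta_0$*

- *calls $h_k$ at least $\max\{1,\rho_k\ell/16\}$ times, for every $k$, and*
- *takes at least $\max\{1,\sigma\ell/16\}$ rounds.*

In this range $\Lambda=O(\ell)$. Thus Theorem 1 is optimal up to an absolute constant for all functions with $\rho_k\ge1$ at once, and also for the number of rounds if $\sigma\ge1$. In the remaining cases it is within a factor $O(\ell)$.

## 3 Parallel and Sparse Implementation

Suppose that node $k$ holds $h_k$ and the vectors $z_k,a_k,s_k,v_k,(Js)_k$. A sampled node broadcasts one gradient difference to the other side. An unsampled node sends nothing and performs only linear updates. Theorem 1 therefore also bounds the number of broadcasts by each node.

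On a single machine, the linear updates can be postponed. In problem (3), all losses have the same $\tau_i=\tau$ and receive the same vector $S(u,I')_i$. Maintain one shared vector $\xi\leftarrow(1-\theta-\tau)\xi+\theta S(u,I')_i$. While $i$ is not sampled, $z_i-\xi$ follows a linear recursion with constant coefficients, which can be advanced in closed form. The same holds on the other side. In dimension $d$, the overhead is thus $O(d)$ per call and per iteration.

We can also split a broadcast into separate messages that are sent at different rates. A *channel* $e$ consists of a sender $k(e)$, a linear map $J_e$, and a weight $\pi_e>0$. We require

$$
Jv=\sum_eJ_ev_{k(e)},\qquad \sum_{e:\,k(e)=k}\pi_e=1\quad\text{for every }k .
$$

Let $\rho_e$ be the norm of $J_e$ from $|\cdot|_*$ to $|\cdot|$, and set

$$
r_e=1+\frac{6\rho_e}{\sqrt{\pi_e}},\qquad q_e=\theta r_e,\qquad \tau_e=\frac{\pi_eq_e}4,\qquad \bar\tau_k=\sum_{e:\,k(e)=k}\tau_e . \tag{5}
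$$

Each channel keeps its own point $a_e$, initially $z_{k(e)}$, and the gradient $s_e=\nabla h_{k(e)}(a_e)$. Mini-batches are now sets of channels, drawn with the probabilities $q_e$. Steps 2 and 3 use

$$
c_k=(1-\theta-\bar\tau_k)z_k+\sum_{e:\,k(e)=k}\tau_ea_e,\qquad
S(w,I)=\sum_eJ_e\Big(s_e+\frac{1[e\in I]}{q_e}\big(\nabla h_{k(e)}(w_{k(e)})-s_e\big)\Big).
$$

For Step 4, each $k$ designates one of its channels $e$, and updates $v_k$ with step size $1/r_e$ when $e\in I'$. Step 5 refreshes $a_e$ and $s_e$ for $e\in I$. With one channel per function, this is the original procedure. We will prove (4) for every system of channels, provided that

$$
\theta\le\frac1{4+6\sigma}\qquad\text{and}\qquad q_e\le1\ \text{ for all }e. \tag{6}
$$

Now let all blocks be one dimensional. Then (1) is linear prediction with data matrix $A$ and a separable regularizer, such as ridge or elastic net. Giving every nonzero entry its own channels yields the following bound. We write $\|b\|_{2/3}=(\sum_l|b_l|^{2/3})^{3/2}$.

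**Theorem 3.** *Suppose that all blocks are one dimensional and that $A$ has no zero row or column. With $\epsilon$ and $\Lambda$ as in Theorem 1, a pair with expected gap at most $\epsilon$ can be computed in expected time*

$$
O\Big(\Big(\operatorname{nnz}(A)+\sum_i\|\bar A_{i:}\|_{2/3}+\sum_j\|\bar A_{:j}\|_{2/3}\Big)\Lambda\Big).
$$

*Here a call, a uniform random number, and an arithmetic operation (including powers, logarithms and rounding) each take unit time.*

For ridge regression, the entry-sampling method of Carmon et al. (2020) takes time

$$
\tilde O\Big(\operatorname{nnz}(A)+\sqrt{\operatorname{nnz}(A)}\,\max\Big\{\sum_i\|\bar A_{i:}\|_1^2,\ \sum_j\|\bar A_{:j}\|_1^2\Big\}^{1/2}\Big).
$$

Hölder's inequality gives $\|b\|_{2/3}\le\sqrt{\operatorname{nnz}(b)}\,\|b\|_1$. By Cauchy–Schwarz, the bound of Theorem 3 is therefore never larger, up to logarithmic factors. It can be polynomially smaller. If $p=n$ and $|\bar A_{ij}|=n(1+|i-j|)^{-2}$, the two bounds are $\tilde O(n^2)$ and $\tilde O(n^{5/2})$.

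## 4 Proofs

We analyze the procedure with channels under condition (6). Let $x^\star$ minimize $P$, and put $\alpha_i^\star=-\nabla\phi_i((Ax^\star)_i)$. Optimality gives $(A^\top\alpha^\star)_j\in\partial g_j(x_j^\star)$. Hence $v^\star=(-\alpha^\star,x^\star)$ and $z^\star=Jv^\star$ satisfy $v^\star=\nabla H(z^\star)$. Define

$$
\begin{aligned}
B_k(w,w')&=h_k(w)-h_k(w')-\langle\nabla h_k(w'),w-w'\rangle,\\
F_k(w)&=B_k(w,z_k^\star),\\
G_k(v_k)&=h_k^*(v_k)+h_k(z_k^\star)-\langle v_k,z_k^\star\rangle .
\end{aligned}
$$

All three are nonnegative. We write $B,F,G$ for their sums over $k$.

Taking conjugates in the smoothness inequality at a point $w$ gives

$$
h_k^*(v_k)+h_k(w)-\langle v_k,w\rangle\ge\tfrac12|v_k-\nabla h_k(w)|_*^2 . \tag{7}
$$

For $v_k=\nabla h_k(w')$ the left side equals $B_k(w,w')$. Consequently

$$
\tfrac12|\nabla h_k(w)-\nabla h_k(w')|_*^2\le B_k(w,w')\le\tfrac12|w-w'|^2,\qquad G_k(\nabla h_k(w'))=B_k(z_k^\star,w'). \tag{8}
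$$

Summing over $k$ gives the same relations for $H$. In particular, $\nabla H$ is $1$-Lipschitz. We will also use the identity

$$
B(w,w'')=B(w,w')+B(w',w'')+\langle\nabla H(w')-\nabla H(w''),w-w'\rangle . \tag{9}
$$

We begin by expressing the duality gap through $F$ and $G$.

**Lemma 1.** *For every $v=(-\alpha,x)$,*

$$
P(x)-D(\alpha)=F(Jv)+G(v)\le(1+\sigma^2)G(v).
$$

*Proof.* By (1) and (2), the gap equals $H(Jv)+H^*(v)$. Since $J$ is skew, $\langle v^\star,z^\star\rangle=0$ and $\langle v^\star,Jv\rangle=-\langle v,z^\star\rangle$. Thus $F(Jv)=H(Jv)-H(z^\star)+\langle v,z^\star\rangle$, and adding $G(v)$ proves the equality. By (8) and (7),

$$
F(Jv)\le\tfrac12|J(v-v^\star)|^2\le\tfrac{\sigma^2}2|v-v^\star|_*^2\le\sigma^2G(v).\qquad\square
$$

In a general norm, the variances of independent vectors do not add. The next lemma provides a substitute, in which the noise is measured by $B$. This is why mini-batching causes no dependence on the dimension.

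**Lemma 2.** *Let $w$ be fixed, let the $X_e$ be finitely many independent, bounded, mean-zero vectors, and let $X=\sum_eX_e$. Then*

$$
\mathbb E\,B(w+X,w)\le\tfrac12\sum_e\mathbb E|X_e|^2,\qquad \mathbb E\,B(w,w+X)\le\sum_e\mathbb E|X_e|^2 .
$$

*Proof.* We have $\mathbb E\,B(w+X,w)=\mathbb E\,H(w+X)-H(w)$. Add the $X_e$ one at a time. By smoothness and independence, each increases the expectation of $H$ by at most $\frac12\mathbb E|X_e|^2$. This proves the first inequality.

For the second, note that

$$
B(w,w+X)\le B(w,w+X)+B(w+X,w)=\langle\nabla H(w+X)-\nabla H(w),X\rangle .
$$

Both $w$ and $w+X-X_e$ are independent of $X_e$. The expectation of the right side is therefore

$$
\sum_e\mathbb E\big\langle\nabla H(w+X)-\nabla H(w+X-X_e),X_e\big\rangle\le\sum_e\mathbb E|X_e|^2 .\qquad\square
$$

Our potential function is

$$
\Phi=F(z)+G(v)+\sum_e\beta_eF_{k(e)}(a_e),\qquad
\beta_e=\frac{\tau_e+\theta\pi_e/2}{q_e}=\pi_e\Big(\frac14+\frac1{2r_e}\Big)\le\pi_e .
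$$

Fix an iteration $t$. Let $\mathbb E_t$ denote expectation conditional on the state at its start, and let a superscript $+$ mark values at its end. Put

$$
W=\sum_e\tau_e\,B_{k(e)}(a_e,u_{k(e)}).
$$

By (5) and (6), $\bar\tau_k\le1/4$ and $1-\theta-\bar\tau_k\ge1/2$. Lemma 3 shows that $\Phi$ contracts up to a remainder, and Lemma 4 shows that the remainder is nonpositive.

**Lemma 3.** *At every iteration,*

$$
\mathbb E_t\Phi^+\le(1-\theta/2)\Phi+\mathbb E_t\big[B(z^+,u)-\tfrac12B(z,u)-W\big].
$$

*Proof.*

**Step 1: the point $z$.** The function $L_k(w)=F_k(w)-B_k(w,u_k)$ is affine, with gradient $\nabla h_k(u_k)-v_k^\star$. The point $z_k^+$ is an affine combination of $z_k$, the points $a_e$ with $k(e)=k$, and $S(u,I')_k$. Hence

$$
L_k(z_k^+)=(1-\theta-\bar\tau_k)L_k(z_k)+\sum_{e:\,k(e)=k}\tau_eL_k(a_e)+\theta L_k\big(S(u,I')_k\big).
$$

Given $I$, the mean of $S(u,I')$ is $J\nabla H(u)$. Since $J$ is skew,

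$$
\sum_kL_k\big((J\nabla H(u))_k\big)=\sum_kL_k(z_k^\star)+\big\langle\nabla H(u)-v^\star,\,J(\nabla H(u)-v^\star)\big\rangle=-B(z^\star,u).
$$

Summing over $k$ and using $1-\theta-\bar\tau_k\ge1/2$, we obtain

$$
\begin{aligned}
\mathbb E_tF(z^+)\le{}&\sum_k(1-\theta-\bar\tau_k)F_k(z_k)+\sum_e\tau_eF_{k(e)}(a_e)\\
&+\mathbb E_t\big[B(z^+,u)-\tfrac12B(z,u)-W-\theta B(z^\star,u)\big].
\end{aligned} \tag{10}
$$

**Step 2: the output $v$.** Let $e$ be the designated channel of $k$. Given $I$, the block $v_k$ is updated with probability $\theta r_e$ and step size $1/r_e$. By the convexity of $G_k$ and (8),

$$
\mathbb E_tG(v^+)\le(1-\theta)G(v)+\theta\,\mathbb E_tB(z^\star,u). \tag{11}
$$

**Step 3: the stored points.** Each $a_e$ is replaced by $z_{k(e)}$ with probability $q_e$. Since $\beta_eq_e=\tau_e+\theta\pi_e/2$,

$$
\mathbb E_t\sum_e\beta_eF_{k(e)}(a_e^+)=\sum_k\Big(\bar\tau_k+\frac\theta2\Big)F_k(z_k)+\sum_e\Big(\beta_e-\tau_e-\frac{\theta\pi_e}2\Big)F_{k(e)}(a_e). \tag{12}
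$$

Add (10), (11) and (12). The terms $B(z^\star,u)$ cancel. The coefficient of $F_k(z_k)$ is $1-\theta/2$, that of $G(v)$ is $1-\theta$, and that of $F_{k(e)}(a_e)$ is $\beta_e-\theta\pi_e/2\le(1-\theta/2)\beta_e$. $\square$

**Lemma 4.** *At every iteration, $\ \mathbb E_tB(z^+,u)\le\mathbb E_t\big[\tfrac12B(z,u)+W\big]$.*

*Proof.*

**Step 1: the noise of a mini-batch.** For a fixed $w$, the vector $\theta S(w,I)-\theta J\nabla H(w)$ is the sum of the independent mean-zero vectors

$$
X_e=\theta\Big(\frac{1[e\in I]}{q_e}-1\Big)J_e\big(\nabla h_{k(e)}(w_{k(e)})-s_e\big).
$$

By (5), $\theta^2\rho_e^2/q_e=q_e\rho_e^2/r_e^2\le q_e\pi_e/36=\tau_e/9$. Therefore

$$
\sum_e\mathbb E|X_e|^2\le V(w):=\frac19\sum_e\tau_e\big|\nabla h_{k(e)}(w_{k(e)})-s_e\big|_*^2 .
$$

For $k=k(e)$, inequality (8) gives

$$
|\nabla h_k(u_k)-s_e|_*^2\le2B_k(a_e,u_k),\qquad
|\nabla h_k(z_k)-s_e|_*^2\le4B_k(a_e,u_k)+4B_k(z_k,u_k).
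$$

Since $\bar\tau_k\le1/4$, it follows that for every outcome of $I$,

$$
V(u)\le\tfrac29W,\qquad V(z)\le\tfrac49W+\tfrac19B(z,u). \tag{13}
$$

**Step 2: the second mini-batch.** Let $\bar z=c+\theta J\nabla H(u)$ be the mean of $z^+$ given $I$. By (9) and the first part of Lemma 2,

$$
\mathbb E_t[B(z^+,u)\mid I]=B(\bar z,u)+\mathbb E_t[B(z^+,\bar z)\mid I]\le B(\bar z,u)+\tfrac12V(u).
$$

**Step 3: the first mini-batch.** Let $\bar u=c+\theta J\nabla H(z)$ be the mean of $u$. By (9) and (8),

$$
B(\bar z,u)\le\tfrac12|\bar z-\bar u|^2+B(\bar u,u)+\sqrt{2B(\bar u,u)}\,|\bar z-\bar u|\le2B(\bar u,u)+|\bar z-\bar u|^2 .
$$

The second part of Lemma 2 gives $\mathbb E_tB(\bar u,u)\le V(z)$. Since $\theta\sigma\le1/6$, we also have

$$
|\bar z-\bar u|^2\le\theta^2\sigma^2|\nabla H(u)-\nabla H(z)|_*^2\le\tfrac1{18}B(z,u).
$$

**Step 4.** Combining Steps 2 and 3 with (13),

$$
\mathbb E_tB(z^+,u)\le\mathbb E_t\big[2V(z)+\tfrac12V(u)+\tfrac1{18}B(z,u)\big]\le\mathbb E_t\big[W+\tfrac5{18}B(z,u)\big].\qquad\square
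$$

**Proof of Theorem 1.** Lemmas 3 and 4 give $\mathbb E\,\Phi^{(t)}\le(1-\theta/2)^t\Phi^{(0)}$. Initially $z=Jv^{(0)}$ and $a_e=z_{k(e)}$. Since $\beta_e\le\pi_e$, Lemma 1 yields

$$
\Phi^{(0)}\le2F(Jv^{(0)})+G(v^{(0)})\le2\Delta_0 .
$$

Lemma 1 also bounds the gap at time $t$ by $(1+\sigma^2)\Phi^{(t)}$. This proves (4) for every system of channels satisfying (6).

With one channel per function, (6) holds because $\rho_k\le\sigma$. Let $T=\lceil2\Lambda/\theta\rceil$. Including initialization, the method takes $2T+1$ rounds. Since $\Lambda\ge1$, the expected number of calls to $h_k$ is

$$
1+2T\theta r_k\le1+(4\Lambda+\tfrac12)r_k\le1+5\Lambda r_k.\qquad\square
$$

**Proof of Theorem 2.** Rescaling the blocks preserves supports, so we may assume that $\gamma_i=\lambda_j=1$ and $A=\bar A$. We build $n+p+1$ instances on disjoint groups of coordinates and take their direct sum. Its gap is the sum of the nonnegative gaps of the parts.

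**Step 1: the part that forces many rounds.** Put $\rho=\sigma$ and $N=\max\{1,\lceil\rho\ell/16\rceil\}$. Let $b\in\mathbb R^n$ and $b'\in\mathbb R^p$ be unit left and right singular vectors of $A$ for the singular value $\rho$. Let $Q=\frac14\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{N\times N}$, so that $0\prec Q\preceq\mathrm{Id}$. On $\mathbb R^N$ define

$$
\phi_i(w)=\tfrac12w^\top Qw-b_iw_1,\qquad g_j(w)=\tfrac12\|w\|^2 .
$$

The gap at the origin is $\frac12(Q^{-1})_{11}=2N/(N+1)\in[1,2]$. Because $Q$ is tridiagonal, the answers in the first $t$ rounds are supported on the first $t$ coordinates. After fewer than $N$ rounds, the output therefore vanishes on coordinate $N$.

If $N=1$, such an output is the origin, and its gap is $1$. Suppose that $N\ge2$. Then $N\le\rho\ell/8$ and $N+1\le\rho\ell/4$. The minimizer is $x_j^\star=b_j'y$, where $(\mathrm{Id}+\rho^2Q)y=(\rho,0,\dots,0)^\top$. Substitution shows that

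$$
y_l=\frac4\rho\cdot\frac{\sinh((N+1-l)\omega)}{\sinh((N+1)\omega)},\qquad\text{where }\omega>0,\quad\cosh\omega=1+\frac2{\rho^2}.
$$

We have $\omega\le2/\rho$ and $\sinh((N+1)\omega)\le(N+1)e^{N\omega}\sinh\omega$. Thus $y_N\ge16e^{-\ell/4}/(\rho^2\ell)$. By the strong convexity of $P$, an output that vanishes on coordinate $N$ has gap at least $y_N^2/2$. In both cases its gap is at least

$$
\delta=\min\Big\{1,\ \frac{128\,e^{-\ell/2}}{(1+\sigma)^4\ell^2}\Big\}.
$$

**Step 2: one part for each loss.** Fix $i$ and apply Step 1 to row $i$ alone, with $\rho=\rho_i\le\sigma$. Let all other losses be zero on these coordinates. Only a call to $\phi_i$ can reveal a new coordinate of this part, and it reveals at most one. With fewer than $\max\{1,\rho_i\ell/16\}$ such calls, the gap of this part is at least $\delta$.

**Step 3: one part for each regularizer.** Fix $j$ and define $N$ and $Q$ from $\rho=\rho_{n+j}$. Let

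$$
g_j^*(w)=\tfrac12w^\top Qw-w_1,\qquad g_{j'}^*=0\ \ (j'\ne j),\qquad \phi_i(w)=\tfrac12\|w\|^2 .
$$

All regularizers are $1$-strongly convex, with $g_{j'}$ the indicator of $\{0\}$. The function $-D$ is the primal objective of Step 2 for row $j$ of $A^\top$, and the gap at the origin is again $2N/(N+1)$. So with fewer than $\max\{1,\rho_{n+j}\ell/16\}$ calls to $g_j^*$, the gap of this part is at least $\delta$.

**Step 4.** The direct sum has $1\le\Delta_0\le2(n+p+1)$. If $C$ is large enough, then $e^{-\ell}\Delta_0<\delta$. A run that violates any one of the stated bounds therefore has gap larger than $e^{-\ell}\Delta_0$. $\square$

**Proof of Theorem 3.** For every nonzero $A_{ij}$, create two channels, one for each of the two entries of $J$ that it determines. One goes from $i$ to $n+j$, and the other goes back. Both have $\rho_e=|\bar A_{ij}|$.

For each sender $k$, choose $\pi_e$ proportional to $\rho_e^{2/3}$. Then

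$$
\sum_{e:\,k(e)=k}\frac{\rho_e}{\sqrt{\pi_e}}=\Big(\sum_{e:\,k(e)=k}\rho_e^{2/3}\Big)^{3/2},
$$

and hence

$$
R:=\sum_er_e=2\operatorname{nnz}(A)+6\sum_i\|\bar A_{i:}\|_{2/3}+6\sum_j\|\bar A_{:j}\|_{2/3}.
$$

Take $\theta=1/(4+R)$. Condition (6) holds because $R\ge r_e$ and $R\ge6\sum_{i,j}|\bar A_{ij}|\ge6\sigma$. By (4), $O(R\Lambda)$ iterations suffice. Each samples $2\theta R\le2$ channels in expectation.

It remains to spend constant time per iteration and per sampled channel. Generate each channel's sampling times from geometric waiting times, and place them in buckets indexed by the iteration. For each $k$, maintain

$$
\zeta_k=\sum_{e:\,k(e)=k}\tau_ea_e+\theta\Big(\sum_eJ_es_e\Big)_k .
$$

If $k$ is not an endpoint of a sampled channel, then $\zeta_k$ is unchanged and $z_k^+=(1-\theta-\bar\tau_k)z_k+\zeta_k$. Any number of such updates can be applied in closed form when $z_k$ is next needed. A sampled channel makes one call and changes a constant number of scalars at its two endpoints. Initialization takes time $O(\operatorname{nnz}(A))$. $\square$

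## 5 Discussion and Related Work

We have shown that the losses and the regularizer in ASDCA can be sampled together. The number of calls to each function is governed by its own row or column. The operator norm governs the number of rounds and otherwise enters only through a logarithm.

**One-sided methods.** Zhang and Xiao (2017), Allen-Zhu (2017), Lan and Zhou (2018) and Chambolle et al. (2018) accelerate while sampling one side. Jin, Sidford and Tian (2022) obtain a bound for finite sums that depends on the sum of the square roots of the smoothness constants. Summing Theorem 1 over $i$ with $p=1$ gives that rate. Counting different oracles separately is also the theme of gradient sliding (Lan, 2016).

**Methods that sample both sides.** Yu, Lin and Yang (2015) update $m$ dual and $m'$ primal coordinates by proximal steps. For the coupling in (3), their iteration bound has a term of order $\sqrt{np\kappa/(mm')}$. The product of the two resulting call counts is at least of order $np\kappa$, as it is for AGD. For our method it is of order $\sqrt{np}\,\kappa$ when $\kappa\ge\max\{n,p\}$.

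The algorithms closest in form to ours are the variance-reduced saddle-point methods of Balamurugan and Bach (2016), Carmon et al. (2019) and, especially, Alacaoglu and Malitsky (2022). They sample rows and columns of the matrix. As stated, they update every block through a proximal or mirror step at every iteration, and their bounds depend on one global variance parameter. Our method evaluates only the sampled blocks, and it gives every block its own refresh rate and its own pull toward a stored point. These separate rates produce the per-function bounds and Theorem 3.

**Ideas used from earlier work.** The flow $\dot z=J\nabla H(z)-z$ and its Lyapunov function $F$ are those of Hamiltonian descent (O'Donoghue and Maddison, 2019). Step 3 is an extragradient step (Nemirovski, 2004). Using a function's conjugate as the mirror map, so that a mirror step becomes a gradient call, appears in Lan and Zhou (2018) and in Cohen, Sidford and Tian (2021). The estimator $S$ is that of SAGA (Defazio, Bach and Lacoste-Julien, 2014). The pull toward $a_k$ is Allen-Zhu's negative momentum, which Zhou et al. (2019) applied with one stored point per example. Theorem 2 uses the tridiagonal quadratic of Nesterov (2004), with one copy per function as in Lan and Zhou (2018).

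**Games.** The proof of Theorem 1 uses only that $J$ is skew, that the $h_k$ are convex and smooth, and that $v=\nabla H(Jv)$ has a solution. It therefore applies to pairwise zero-sum games on a graph, with payoffs in $[-1,1]$ and entropy regularization of weight $\eta$. There $\nabla h_k$ is player $k$'s logit response, a solution exists by Brouwer's theorem, and $H(Jv)+H^*(v)$ is the sum of the players' regularized regrets. In the $\ell_1$ and $\ell_\infty$ norms, $\rho_k\le\sqrt{\deg(k)}/\eta$. Player $k$ thus computes and announces $O((1+\sqrt{\deg(k)}/\eta)\Lambda)$ responses in expectation.

**Limitations.** The method needs upper bounds on $\sigma$ and the $\rho_k$. Theorem 2 is proved for zero-respecting methods with gradient access, and it leaves a logarithmic gap when $\rho_k<1$. We do not claim that the running time in Theorem 3 is optimal, and we have not evaluated the method experimentally.
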